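# Optimal Model-Agnostic Private Prediction with Locally Elastic Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Private prediction lets a model trained on sensitive data answer queries without being released. The standard way to obtain it from an arbitrary learner is a noisy vote among teachers trained on disjoint subsamples. If the learner needs $m$ examples to reach error $\alpha$, the vote needs $\tilde O(m\sqrt T/\varepsilon)$ examples for $T$ queries, because every example is charged for every query. We instead use a sensitivity that depends on both the removed example and the query, as in locally elastic stability. We show that
$$\tilde O\big((m+\sqrt{mT/\alpha})/\varepsilon\big)$$
examples suffice to answer $T$ adaptively chosen queries with $(\varepsilon,\delta)$-differential privacy and error $O(\alpha)$. The construction runs in polynomial time and uses the learner only as a black box. A lower bound shows that this rate is optimal in $m$, $T$, $\alpha$ and $\varepsilon$ over general learning tasks, up to logarithmic factors. The main tool is an individual privacy filter that remains valid when the sensitivity to each example depends on all the other examples.

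## 1 Introduction

How much data is needed to answer many prediction queries while keeping the training set differentially private? Dwork and Feldman (2018) showed that one query costs little more than non-private learning. For many queries, the general-purpose method is subsample-and-aggregate (Nissim et al., 2007), known in machine learning as PATE (Papernot et al., 2017, 2018). It is *model-agnostic*: it only calls the learner and needs no description of a hypothesis class. Given a learner with sample size $m$, it answers $T$ queries from $\tilde O(m\sqrt T/\varepsilon)$ examples.

Later work reduces the number of queries that must be paid for when the queries are random and the teachers mostly agree (Bassily et al., 2018; Nandi and Bassily, 2020; Liu et al., 2021). The bounds remain the product of $m$ and the square root of the number of paid queries. Each factor is unavoidable on its own, but to our knowledge it has been open whether a model-agnostic method must pay their product. We settle this question. At constant accuracy and privacy, the optimal sample size is $m+\sqrt{mT}$ up to logarithmic factors.

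### 1.1 A Motivating Example

Suppose the data fall into $d$ equally likely topics, and one example from a topic reveals how to label that topic. Then $m\approx d$. With $n$ examples there are $n/m$ teachers, and removing an example changes the average vote by at most $m/n$. Over $T$ queries the squared changes add up to at most $T(m/n)^2$, and this bound certifies privacy only when $n\gtrsim m\sqrt T$.

However, an example matters only for queries from its own topic. For a typical example the squared changes add up to $(T/d)(m/n)^2\approx mT/n^2$, which suggests that $n\approx\sqrt{mT}$ is enough. The same gap between worst-case and average sensitivity led Deng, He and Su (2021) to introduce *locally elastic stability* in the study of generalization.

To exploit the gap for an arbitrary learner, we must deal with two difficulties. An adversary can aim its queries at a few examples. Moreover, there are no public topics, so the identity of the examples that matter for a query is itself private.

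### 1.2 Our Contribution

Our first contribution is a mechanism, the *elastic filter*, that privately answers adaptively chosen black-box statistics (Theorem 3.1). It evaluates each statistic on random subsamples and keeps a hidden sampling weight for each example. Examples lose weight as they become influential. Privacy holds for every dataset and every sequence of queries, while the loss of weight is governed by the *average* squared sensitivity.

Our second contribution is the sample complexity of model-agnostic private prediction. The filter turns any distribution-free learner into a private predictor with $\tilde O((m+\sqrt{mT/\alpha})/\varepsilon)$ examples and polynomially many calls to the learner (Theorem 3.2). Theorem 5.1 gives a matching lower bound, which holds even for inefficient predictors and non-adaptive queries.

The upper bound covers ordinary labeled examples as well as training records that carry side information. The lower bound uses side information, so it does not exclude better rates for particular classes of ordinary labeled examples.

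### 1.3 Related Work

Structure in the hypothesis class can reduce the dependence on $T$. Yan (2026) obtains polylogarithmic dependence on $T$ for VC classes against oblivious adversaries and for halfspaces against adaptive ones. Naor et al. (2023) and Stemmer (2024) answer unlimited queries by retraining on them, provided that enough of them come from the data distribution. Their generic constructions are inefficient and quadratic in the VC dimension. Zhu et al. (2026) answer many queries under PAC privacy, a distributional guarantee that differs from differential privacy.

Charging examples individually appears in Kaplan et al. (2021) and Feldman and Zrnic (2021), and Zhu et al. (2023) apply it to nearest-neighbor prediction. There, an example's charge is determined by that example and the public transcript. Soloff et al. (2024) prove that bagging makes the average squared sensitivity of any bounded predictor small. This is the first-order case of our Lemma 2.1. The private release of a single black-box or robust statistic is studied by Asi et al. (2023), Linder et al. (2025), Brown et al. (2026) and Afzali et al. (2026).

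Our privacy proof draws on the non-expansiveness of gradient steps (Hardt et al., 2016) and on privacy amplification by iteration (Feldman et al., 2018). It also trades a perturbation of the state for a perturbation of the noise by integration by parts, as in Hairer and Mattingly (2006).

## 2 Locally Elastic Sensitivity of Bagged Statistics

We begin with notation. A record $z\in\mathcal Z$ has a feature $x(z)\in\mathcal X$ and a label $y(z)\in[K]$, and may contain further information. A possibly randomized hypothesis $h$ has error $\mathrm{err}_P(h)=\Pr_{z\sim P}[h(x(z))\ne y(z)]$. Two datasets are neighbors if they differ in one record. All maps are assumed measurable, $\|\cdot\|$ is the Euclidean norm, and $C,C_0,C_1,\dots$ are absolute constants. Running times count real arithmetic and Gaussian sampling at unit cost.

**Definition 2.1 (Private prediction).** An interactive mechanism is $(\varepsilon,\delta)$-private if, for every adaptive analyst, all neighbors $S,S'$ and every set $E$ of transcripts,
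$$\Pr_S[E]\le e^\varepsilon\Pr_{S'}[E]+\delta.$$
A *predictor* is an interactive mechanism that receives $x_t\in\mathcal X$ in round $t$ and returns a label. We write $h_t$ for the randomized rule by which it answers round $t$, given its state after round $t-1$.

As in Naor et al. (2023) and Stemmer (2024), we want $\mathrm{err}_P(h_t)$ to be small in every round. We require this whatever the earlier queries were.

Fix $S=(z_1,\dots,z_n)$ and a rate $q\le1/2$. A *statistic* is a possibly randomized algorithm $\phi$ that maps a sequence of records to the unit ball of $\mathbb R^K$. For $U\subseteq[n]$, put $\bar\phi(U)=\mathbb E\,\phi(S_U)$.

A *state* is a vector $\theta\in(-\infty,0]^n$. It defines weights $w_j=qe^{\theta_j}$ and the law $\mu_\theta$ of a bag $U$ that contains each $j$ independently with probability $w_j$. Let
$$f(\theta)=\mathbb E_{U\sim\mu_\theta}\bar\phi(U),\qquad \mathrm{Var}_\theta(\phi)=\mathbb E_{U\sim\mu_\theta}\|\bar\phi(U)-f(\theta)\|^2\le1.$$
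We write $U+j$ and $U-j$ for $U\cup\{j\}$ and $U\setminus\{j\}$. Let $D_j\bar\phi(U)=\bar\phi(U+j)-\bar\phi(U-j)$ and $D_J=\prod_{j\in J}D_j$.

**Definition 2.2 (Locally elastic sensitivities).** For $J\subseteq[n]$, let
$$\beta_J(\theta)=\Big(\prod_{j\in J}w_j\Big)\,\mathbb E_{U\sim\mu_\theta}D_J\bar\phi(U).$$
For a parameter $\rho\ge1$, the *elasticity matrix* is the positive semidefinite $n\times n$ matrix
$$\Gamma_{ij}(\theta)=\sum_{J\subseteq[n]\setminus\{i,j\}}\rho^{|J|}\,\langle\beta_{J+i},\beta_{J+j}\rangle.$$

Thus $\beta_\emptyset=f$, and $\beta_{\{j\}}$ is the change in $f$ caused by deleting $z_j$. The quantity $\beta_{\{i,j\}}$ is the change in that sensitivity caused by deleting $z_i$, and so on.

**Lemma 2.1.** Suppose $\rho q\le1/4$. Then
$$\sum_{J\ne\emptyset}(2q)^{-|J|}\|\beta_J\|^2\le\mathrm{Var}_\theta(\phi)\qquad\text{and}\qquad\operatorname{tr}\Gamma\le2q\,\mathrm{Var}_\theta(\phi).\tag{1}$$
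Draw $U\sim\mu_\theta$. Form $U'$ by copying the membership of each $l$ with probability $\rho w_l/(1-w_l)$ and redrawing it otherwise, independently over $l$. Then
$$\Gamma_{ij}=w_iw_j\,\mathbb E\langle D_i\bar\phi(U),D_j\bar\phi(U')\rangle.\tag{2}$$

### 2.1 Estimation Using Correlated Bags

By (2), four independent calls to $\phi$ give an unbiased estimate of $\Gamma_{ij}$ with values in $[-4,4]$. Given $\zeta,\Lambda>0$, we average $\lceil32(nK)^2\Lambda/\zeta^2\rceil$ independent estimates of each entry of $f$ and $\Gamma$. We then replace the estimated matrix by the nearest positive semidefinite matrix in Frobenius norm, which does not increase its distance from $\Gamma$. By Hoeffding's inequality, the results satisfy
$$\Pr[\|\hat f-f\|>\zeta]\le2Ke^{-\Lambda},\qquad\Pr[\|\hat\Gamma-\Gamma\|_F>\zeta]\le2n^2e^{-\Lambda}.\tag{3}$$

### 2.2 Connection with Locally Elastic Stability

Deng et al. (2021) bound the effect of deleting $z_j$ on the loss at $z$ by a function $\beta(z_j,z)$, and work with an average of this function in place of its maximum. If $\phi$ trains a model and evaluates it at a test point, then $\|\beta_{\{j\}}\|$ plays the same role. Its square can be of order $q^2$, but by (1) its square averages at most $2q/n$ over $j$.

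The difference is that $\beta_{\{j\}}$ depends on the whole dataset. Suppose $\phi$ tests whether a bag contains two particular records. Each is influential only if the other is present, so a rule that retires influential records lets one of them determine whether the other is retired. That decision can affect further records in turn. The higher-order terms of $\Gamma$ are there to control this cascade.

## 3 Privacy and Sample Complexity Bounds

Fix $n,K,T$, a privacy parameter $\delta\in(0,1/2)$, a noise level $\sigma\in(0,1]$, and an integer $\Lambda\ge C_0\log(2nKT/\delta)$, where $C_0$ is large enough. Put $n_*=nKT\Lambda$ and
$$\gamma=3600\Lambda^2,\quad\rho=8\Lambda^3\gamma,\quad\lambda=\frac{2\Lambda\gamma}{\sigma^2},\quad s=2\lambda\sigma,\quad\tau=\frac1{4n_*},\quad\zeta=\frac1{4000\,n_*^4}.$$
Note that $\lambda\rho=O(\Lambda^8/\sigma^2)$ and $s^2=\lambda\rho/\Lambda^2$. We require
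$$\frac1n\le q\le\frac1{16\lambda\rho}.\tag{4}$$

**Algorithm 1 (Elastic filter).** Set $\theta_1=0$. In round $t=1,\dots,T$, on receiving a statistic $\phi_t$:

1. Compute the estimates $\hat f_t,\hat\Gamma_t$ of Section 2.1 for $\phi_t$ at the state $\theta_t$.
2. Output $a_t\sim\mathcal N(\hat f_t,\sigma^2I)$.
3. Independently draw $W_t\sim\mathcal N(0,s^2\hat\Gamma_t+\tau^2I)$ and set, coordinatewise,
$$\theta_{t+1}=\min\{0,\ \theta_t-\lambda\rho\operatorname{diag}(\hat\Gamma_t)+W_t\}.$$

The state is never released. We measure the weight that has been lost by
$$\Psi(\theta)=\sum_{j=1}^n(1-w_j/q)^2.$$
In particular, at most $4\Psi(\theta)$ records have lost more than half of their weight.

**Theorem 3.1.** Assume (4). Algorithm 1 makes $\mathrm{poly}(n,K,T,\Lambda)$ operations and calls to the statistics, and has the following properties.

(a) It is $(1,\delta)$-private.

(b) Fix any dataset, any analyst and any $V\ge0$. With probability at least $1-\delta/2$, every $t\le T$ with $\sum_{u<t}\mathrm{Var}_{\theta_u}(\phi_u)\le V$ satisfies
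$$\Psi(\theta_t)\le8\lambda\rho\,qV+6.$$

Taking $V=T$, each query uses up only $\tilde O(q/\sigma^2)$ records, whichever statistic it asks for.

**Assumptions.** For prediction, let $\mathscr A$ be a possibly randomized learner that takes $m$ records, and let $1/m\le\alpha\le1/4$. The following assumption is needed only for accuracy.

**Assumption 3.1.** There are a set $\mathcal Z_0$ with $P(\mathcal Z_0)=1$ and a function $\ell^*:\mathcal Z\to[0,1]$ with $\mathbb E_P\ell^*\le\alpha$ such that every finitely supported distribution $Q$ on $\mathcal Z_0$ satisfies
$$\mathbb E_{S\sim Q^m}\,\mathrm{err}_Q(\mathscr A(S))\le\alpha+\mathbb E_Q\ell^*.$$

A PAC learner with expected error $\alpha$ satisfies this in the realizable case, with $\ell^*=0$. An agnostic learner with expected excess error $\alpha$ satisfies it whenever some hypothesis in its class has error at most $\alpha$, with $\ell^*$ the loss of that hypothesis. The learner may be improper, and the predictor does not know $\mathcal Z_0$ or $\ell^*$.

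**Theorem 3.2.** Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\Lambda=\lceil C_1\log(2mKT/\delta)\rceil$. There is an $(\varepsilon,\delta)$-private predictor for $T$ queries that uses
$$N=O\left(\frac{\Lambda^{10}m+\Lambda^5\sqrt{mT/\alpha}}{\varepsilon}\right)$$
records and $\mathrm{poly}(N,K,T)$ operations, calls to $\mathscr A$ and evaluations of its hypotheses. Suppose the records are i.i.d. from $P$ and Assumption 3.1 holds. Then, for every adaptive choice of queries, with probability at least $1-\delta$,
$$\max_{t\le T}\mathrm{err}_P(h_t)\le C\alpha.$$
If accuracy is required only when the queries are features of fresh i.i.d. draws from $P$, then $\sqrt{mT/\alpha}$ can be replaced by $\sqrt{mT}$. Privacy still holds for all queries.

**Remark 3.1.** We comment on the proof of privacy, which does not add up a privacy loss over the rounds. Deleting $z_i$ is nearly the same as starting from $\theta_i=-\Lambda$, so it is enough to show that the transcript depends weakly on the initial state. A perturbation of the state changes $\beta_J$ through the weights inside $J$ and through the weights outside $J$. The drift in step 3 contracts the first effect, and the noise $W_t$ lies in exactly the directions needed to hide the second. The covariance of this noise depends on the state, but only through sensitivities of one higher order. The factor $\rho^{|J|}$ makes that dependence small enough for the same contraction to absorb it.

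## 4 Comparisons with Other Approaches to Private Prediction

### 4.1 Subsample-and-Aggregate

The table gives the sample sizes of model-agnostic predictors with error $O(\alpha)$, omitting logarithms and the common factor $1/\varepsilon$.

| Queries | Teacher voting | Theorem 3.2 |
|---|---|---|
| Adaptive | $m\sqrt T$ | $m+\sqrt{mT/\alpha}$ |
| I.i.d. from $P$ | $m+m\sqrt{\alpha T}$ (Bassily et al., 2018) | $m+\sqrt{mT}$ |

In both rows, the term that grows with $T$ improves by a factor $\sqrt{\alpha m}$. For a sample-optimal learner of a class of VC dimension $d$, this factor is about $\sqrt d$.

**Example 4.1 (Halfspaces).** Linear programming learns halfspaces in $\mathbb R^d$ with $m=\tilde O(d/\alpha)$. Teacher voting needs $\tilde O(d\sqrt T/(\alpha\varepsilon))$ examples for $T$ adaptive queries. Theorem 3.2 needs $\tilde O((d+\sqrt{dT})/(\alpha\varepsilon))$, also in polynomial time. Up to logarithms, $d$ adaptive queries cost no more than one.

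### 4.2 Individual Privacy Filters

The filter of Feldman and Zrnic (2021) charges a record its largest privacy loss over all datasets that contain it. For a black-box learner, this maximum may equal the worst-case sensitivity for every record and every query, and the filter then saves nothing. Algorithm 1 uses only the sensitivities on the dataset at hand.

### 4.3 Data-Dependent Accounting

Papernot et al. (2018) use a data-dependent privacy cost, which is small when the teachers agree. Theorem 3.1 also benefits from agreement, through the variances in part (b). Its main saving, however, persists when the teachers disagree on every query, because by (1) the disagreement cannot be strongly sensitive to many records at once.

## 5 A Matching Lower Bound

No transformation that applies to every learner in Assumption 3.1 can improve on the first bound of Theorem 3.2 by more than logarithmic factors.

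**Theorem 5.1.** Let $\kappa\ge1$, $1/m\le\alpha\le1/(16\kappa)$ and $\varepsilon\le1$. There are a family $\mathcal P$ of distributions with binary labels and a learner that satisfies Assumption 3.1 with $\ell^*=0$ for every $P\in\mathcal P$, such that the following holds.

Consider an $(\varepsilon,\delta)$-private predictor that uses $N$ records, with $\delta\le1/(64N\log(8N))$. Suppose $\mathbb E\,\mathrm{err}_P(h_t)\le\kappa\alpha$ for every $P\in\mathcal P$, every $t\le T$ and every query sequence fixed in advance. Then
$$N\log(8N)\ge\frac{m+\sqrt{mT/\alpha}}{2048\,\kappa\,\varepsilon}.$$

The construction places a fingerprinting code (Bun et al., 2014; Dwork et al., 2015) in each topic of Section 1.1. A record carries its codeword as side information.

## 6 Conclusion and Future Work

Using a locally elastic sensitivity in place of the worst-case one lowers the cost of model-agnostic private prediction from $m\sqrt T$ to $m+\sqrt{mT}$ at constant accuracy and privacy. The latter is optimal for general tasks.

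Several questions remain. Our logarithmic factors and the degree of our running time are large, so the construction is not yet practical. We do not know the optimal efficient black-box rate when a record consists only of a feature and a binary label. Finally, for noisy data our error is a constant multiple of the benchmark, and it would be interesting to find the optimal rate for small excess error.

# Appendix

## A Technical Details

By conditioning on its coins, we may take the analyst to be deterministic. The *exact filter* is Algorithm 1 with $(\hat f_t,\hat\Gamma_t)$ replaced by the true values. Let $\mathsf P_{S,\theta}$ be the law of its transcript on $S$ when it starts from the state $\theta$. Let $\hat{\mathsf P}_S$ be the law of the transcript of Algorithm 1.

The following lemma is the core of Theorem 3.1(a).

**Lemma A.1.** For all states $\theta,\theta'$ with $\|\theta-\theta'\|\le\Lambda$ and every event $E$,
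$$\mathsf P_{S,\theta}(E)\le e^{0.1}\,\mathsf P_{S,\theta'}(E)+e^{-\Lambda}.$$

We also need to know that very small errors in $(f,\Gamma)$ are harmless.

**Lemma A.2.** Consider two versions of the filter with the same initial state and analyst. They differ only in the rule that computes $\hat f_t$ and the positive semidefinite matrix $\hat\Gamma_t$ from the past and a fresh random seed.

Suppose that, with probability at least $1-\delta'$ along a run of the first version, the two rules differ by at most $\zeta$ in every round, in Euclidean and Frobenius norm respectively. Then the two transcript laws satisfy
$$\mathsf P_1(E)\le e^{0.1}\,\mathsf P_2(E)+\delta'+4nKTe^{-\Lambda}.$$

**Proof of Theorem 3.1(a).** Let $S,S'$ differ in record $i$. Let $\theta^*$ have $i$th coordinate $-\Lambda$ and all other coordinates zero. Consider the sequence
$$\hat{\mathsf P}_S,\quad\mathsf P_{S,0},\quad\mathsf P_{S,\theta^*},\quad\mathsf P_{S',\theta^*},\quad\mathsf P_{S',0},\quad\hat{\mathsf P}_{S'}.$$
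We claim that the probability of $E$ under each law is at most $e^{0.1}$ times its probability under the next, plus $\delta/10$. For $C_0$ large, the first and fifth comparisons follow from (3) and Lemma A.2. The second and fourth follow from Lemma A.1.

For the third comparison, suppose the current state has $\theta_i\le1-\Lambda$, so that $w_i\le e^{-\Lambda}$. The values of $f$ on $S$ and $S'$ then differ by at most $2w_i$.

By (2), each entry $\Gamma_{jl}$ differs by at most $16w_i$. Indeed, if $i\in\{j,l\}$, both entries have absolute value at most $4w_i$. Otherwise the two integrands in (2) agree unless $i\in U\cup U'$, which has probability at most $2w_i$. Since $16ne^{-\Lambda}\le\zeta$ for $C_0$ large, the two rules differ by at most $\zeta$ at such a state.

At such a state, the drift of coordinate $i$ is nonpositive. Its noise has variance at most $4s^2w_i^2+\tau^2\le2\tau^2$, where we used $s^2\le\lambda\rho\le n$ from (4). So, except with probability $e^{-\Lambda}$, the coordinate rises by at most $2\tau\sqrt\Lambda\le1/T$ in one round. Starting from $-\Lambda$, it therefore stays at most $1-\Lambda$ throughout, except with probability $Te^{-\Lambda}$. Lemma A.2 gives the third comparison.

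Chaining the five inequalities gives
$$\hat{\mathsf P}_S(E)\le e^{0.5}\,\hat{\mathsf P}_{S'}(E)+5e^{0.4}\delta/10\le e\,\hat{\mathsf P}_{S'}(E)+\delta.\qquad\square$$

### A.1 Proof of Lemma A.1

We use the following consequence of Gaussian hypercontractivity.

**Lemma A.3.** For a fixed vector $x$, a centered Gaussian vector $W$ and $p\ge2$,
$$\big(\mathbb E\|x+W\|^p\big)^{2/p}\le\|x\|^2+(p-1)\,\mathbb E\|W\|^2.$$

*Proof.* The Ornstein–Uhlenbeck operator $\mathsf T$ with correlation $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$ (Nelson, 1973). For $F=x+\sqrt{p-1}\,W$ we have $\mathsf TF=x+W$, and $\|\mathsf TF\|\le\mathsf T\|F\|$ pointwise. Apply the contraction to $\|F\|$. $\square$

**Notation for one round.** Fix a statistic. Put $b_J=\rho^{|J|/2}\beta_J$ and regard $b=(b_J)_{J\subseteq[n]}$ as one Euclidean vector. Define a vector $c\in\mathbb R^n$ and a linear map $G$ by
$$c_j=\sum_{J\ni j}\|b_J\|^2,\qquad(G\xi)_J=\rho^{-1/2}\sum_{j\notin J}\xi_j\,b_{J+j}\quad(\xi\in\mathbb R^n).$$
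Then $\Gamma=G^\top G$ and $c=\rho\operatorname{diag}\Gamma$. Let $\vartheta=2\rho q$. By (1) and (4), at every state,
$$\rho\|G\|_F^2=\sum_jc_j\le\vartheta\le\frac1{8\lambda}\le\frac18.\tag{5}$$

All these quantities are polynomials in the weights, so they extend smoothly to every $\theta\in\mathbb R^n$. The function $f$ is affine in each $w_j$, and $\mathbb E D_J\bar\phi$ is its mixed derivative in $(w_j)_{j\in J}$. Consequently,
$$\partial\beta_J/\partial\theta_j=\beta_{J+j}\quad\text{for every }j,\text{ including }j\in J.$$

Fix a direction $\xi\in\mathbb R^n$, and let a dot denote the derivative along $\xi$. Then
$$\dot b=u+v,\qquad\text{where}\quad u_J=\Big(\sum_{j\in J}\xi_j\Big)b_J\quad\text{and}\quad v=G\xi.$$
In particular, $\dot f=v_\emptyset$.

**Lemma A.4.** At every state, the vector $\bar\xi=\xi-\lambda(\dot c+2G^\top v)$ satisfies
$$\|\bar\xi\|^2+\Lambda s^2\|\dot G\|_F^2+\frac{\Lambda\gamma}{\sigma^2}\big(\|\dot f\|^2+\|v\|^2\big)\le(1+2^{-\Lambda})\|\xi\|^2.$$

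*Proof.* Let $Q=\|\dot b\|^2+\|v\|^2$. We bound the three terms in turn.

*First term.* Since $\dot c_j=2\sum_{J\ni j}\langle b_J,\dot b_J\rangle$,
$$\langle\xi,\dot c+2G^\top v\rangle=2\langle u,u+v\rangle+2\|v\|^2=\|u\|^2+\|v\|^2+\|u+v\|^2\ge Q.$$
By Cauchy–Schwarz, $\dot c_j^2\le4c_j\|\dot b\|^2$. Hence (5) gives $\|\dot c\|^2\le4\vartheta\|\dot b\|^2$ and $\|2G^\top v\|^2\le4\vartheta\|v\|^2$. It follows that $\|\dot c+2G^\top v\|^2\le8\vartheta Q\le Q/\lambda$, and so
$$\|\bar\xi\|^2\le\|\xi\|^2-\lambda Q.\tag{6}$$

*Second term.* We have $\|\dot G\|_F^2=\rho^{-1}\sum_J|J|\,\|\dot b_J\|^2$ and $\Lambda s^2=\lambda\rho/\Lambda$. Therefore
$$\Lambda s^2\|\dot G\|_F^2\le\lambda\|\dot b\|^2+\lambda\sum_{|J|>\Lambda}|J|\,\|\dot b_J\|^2.$$
Let $B_k=\sum_{|J|=k}\|b_J\|^2$. By (1), $\sum_{k\ge1}\vartheta^{-k}B_k\le1$. By Cauchy–Schwarz,
$$\sum_{|J|=k}\|u_J\|^2\le kB_k\|\xi\|^2,\qquad\sum_{|J|=k}\|v_J\|^2\le(k+1)B_{k+1}\|\xi\|^2.$$
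Using $k\le2^{k-1}$ and $\vartheta\le1/8$, we get
$$\sum_{|J|>\Lambda}|J|\,\|\dot b_J\|^2\le4\|\xi\|^2\sum_{k>\Lambda}k^2B_k\le4\|\xi\|^2\max_{k>\Lambda}k^2\vartheta^k\le4\vartheta\,2^{-\Lambda}\|\xi\|^2.$$
Since $4\lambda\vartheta\le1$, this yields
$$\Lambda s^2\|\dot G\|_F^2\le\lambda\|\dot b\|^2+2^{-\Lambda}\|\xi\|^2.\tag{7}$$

*Third term.* As $\|\dot f\|\le\|v\|$, this term is at most $2\Lambda\gamma\|v\|^2/\sigma^2=\lambda\|v\|^2$. Adding it to (6) and (7) proves the lemma. $\square$

**Backward induction.** Call $H:\mathbb R^n\to[0,1]$ *$A$-regular* if it is Lipschitz and
$$\big(\gamma\|\nabla H\|^2+H^2\big)^{1/2}\le A\,H^{1-1/\Lambda}\quad\text{almost everywhere.}\tag{8}$$
Let $H_t(\theta;a_{<t})$ be the probability that the transcript lies in $E$ when the exact filter starts round $t$ with past answers $a_{<t}$ and state $\min\{0,\theta\}$. We show that, for every $a_{<t}$, this function of $\theta$ is $A_t$-regular with
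$$A_t^2=(1+2^{-\Lambda})^{T+1-t}.$$
For $t=T+1$, it is the constant $0$ or $1$, so the claim holds.

Assume the claim for $t+1$. Fix $a_{<t}$, which determines $\phi_t$. For each possible answer $a$, let $\bar H^a$ be the convolution of $H_{t+1}(\cdot\,;a_{<t},a)$ with $\mathcal N(0,\tau^2I)$. The left side of (8) is a norm of $(\nabla H,H)$, and the right side is concave in $H$. By Jensen's inequality, the smooth function $\bar H^a$ satisfies (8) everywhere with $A=A_{t+1}$. In particular, its gradient is bounded uniformly in $a$.

Let $g$ and $Z$ be independent standard Gaussian vectors with the dimensions of $f$ and $b$. Put
$$a=f(\theta)+\sigma g,\qquad X=\theta-\lambda c(\theta)+sG(\theta)^\top Z,\qquad\Phi(\theta)=\mathbb E\,\bar H^a(X).$$
Then $H_t(\theta;a_{<t})=\Phi(\min\{0,\theta\})$.

Write the expectation over $a$ as an integral against its Gaussian density. By dominated convergence, $\Phi$ is continuously differentiable and
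$$\langle\nabla\Phi,\xi\rangle=\mathbb E\Big[\big\langle\nabla\bar H^a(X),\ \xi-\lambda\dot c+s\dot G^\top Z\big\rangle+\bar H^a(X)\frac{\langle\dot f,g\rangle}{\sigma}\Big].$$
No smoothness in $a$ is used here, so the analyst may be arbitrary. Gaussian integration by parts in $Z$, together with $s=2\lambda\sigma$, gives
$$\mathbb E\big\langle\nabla\bar H^a(X),\ 2\lambda G^\top v\big\rangle=\mathbb E\Big[\bar H^a(X)\frac{\langle v,Z\rangle}{\sigma}\Big].$$
Thus, for every $\omega\in\mathbb R$,
$$\langle\nabla\Phi,\xi\rangle+\omega\Phi=\mathbb E\big[\langle\nabla\bar H^a(X),\xi'\rangle+\omega'\bar H^a(X)\big],$$
where
$$\xi'=\bar\xi+s\dot G^\top Z,\qquad\omega'=\omega+\frac{\langle\dot f,g\rangle+\langle v,Z\rangle}{\sigma}.$$
By Cauchy–Schwarz, (8) and Hölder's inequality,
$$\langle\nabla\Phi,\xi\rangle+\omega\Phi\le A_{t+1}\,\Phi^{1-1/\Lambda}\,\Big(\mathbb E\big\|(\xi'/\sqrt\gamma,\ \omega')\big\|^\Lambda\Big)^{1/\Lambda}.$$

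The vector $(\xi'/\sqrt\gamma,\omega')$ is Gaussian with mean $(\bar\xi/\sqrt\gamma,\omega)$. If $\theta\le0$, Lemmas A.3 and A.4 show that the square of the last factor is at most
$$\omega^2+\frac{\|\bar\xi\|^2+\Lambda s^2\|\dot G\|_F^2}{\gamma}+\Lambda\,\frac{\|\dot f\|^2+\|v\|^2}{\sigma^2}\le(1+2^{-\Lambda})\Big(\omega^2+\frac{\|\xi\|^2}{\gamma}\Big).$$
Taking the supremum over $\omega^2+\|\xi\|^2/\gamma=1$ shows that $\Phi$ satisfies (8) with $A=A_t$ at every $\theta\le0$.

Hence $H_t$ is Lipschitz. Almost everywhere, its gradient is $\nabla\Phi(\min\{0,\theta\})$ with some coordinates set to zero. This completes the induction.

**Conclusion.** Since $2^\Lambda\ge T$, we have $A_1\le2$. Apply (8) to bound the gradient of $(H_1+\eta)^{1/\Lambda}$ and let $\eta\downarrow0$. This shows that $H_1^{1/\Lambda}$ is Lipschitz with constant $2/(\Lambda\sqrt\gamma)=1/(30\Lambda^2)$. Therefore
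$$H_1(\theta')^{1/\Lambda}\ge H_1(\theta)^{1/\Lambda}-\frac1{30\Lambda}.$$
If $H_1(\theta)\le e^{-\Lambda}$, there is nothing to prove. Otherwise $H_1(\theta)^{1/\Lambda}>1/e$, and
$$H_1(\theta')\ge\Big(1-\frac e{30\Lambda}\Big)^\Lambda H_1(\theta)\ge\Big(1-\frac e{30}\Big)H_1(\theta)\ge e^{-0.1}H_1(\theta).\qquad\square$$

### A.2 Proofs of Lemmas 2.1 and A.2

**Proof of Lemma 2.1.** The functions
$$\chi_J(U)=\prod_{j\in J}\frac{\mathbf 1\{j\in U\}-w_j}{\sqrt{w_j(1-w_j)}}$$
form an orthonormal basis of $L^2(\mu_\theta)$. Write $\hat F(J)=\mathbb E[F\chi_J]$, and put $r_j=w_j/(1-w_j)\le2q$. Averaging over one coordinate at a time gives, for every $F$,
$$\Big(\prod_{j\in J}w_j\Big)\mathbb E D_JF=\Big(\prod_{j\in J}\sqrt{r_j}\Big)\hat F(J).\tag{9}$$
With $F=\bar\phi$, Parseval's identity gives the first inequality in (1). The second follows because
$$\operatorname{tr}\Gamma=\sum_{J\neq\emptyset}|J|\,\rho^{|J|-1}\|\beta_J\|^2$$
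and $k(2\rho q)^{k-1}\le1$ for $k\ge1$.

For the correlated bags, $\mathbb E[\chi_J(U)\chi_{J'}(U')]=\mathbf 1\{J=J'\}\prod_{l\in J}\rho r_l$. Let $F_i=w_iD_i\bar\phi$. If $i\in J$, then $\hat F_i(J)=0$. Otherwise (9) gives $(\prod_{l\in J}\sqrt{r_l})\hat F_i(J)=\beta_{J+i}$. Expanding $\mathbb E\langle F_i(U),F_j(U')\rangle$ in the basis proves (2). $\square$

**Proof of Lemma A.2.** Given the past and the seed, the answer and the next state before truncation form a Gaussian vector of dimension $k=n+K\le2nK$. By (4), $\lambda\rho\le n$, so $s^2\le n$ and $\sigma\ge n^{-1/2}\ge\tau$. The covariances $\Sigma_1,\Sigma_2$ of the two versions are therefore both at least $\tau^2I$.

Put $\eta=1/(120n_*)$. When the rules differ by at most $\zeta$, the means differ by at most $2n\zeta\le\eta\tau$. The covariances differ by at most $n\zeta\le\eta\tau^2$ in operator norm, so $\Sigma_1\preceq(1+\eta)\Sigma_2$ and $\Sigma_2\preceq(1+\eta)\Sigma_1$.

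Write a draw from the first Gaussian as its mean plus $\Sigma_1^{1/2}g$. The logarithm of the ratio of the first density to the second at this point is at most
$$\frac{k\eta+(1+\eta)(\|g\|+\eta)^2-\|g\|^2}{2}\le\frac\eta2\big(k+3\|g\|^2+4\big).$$
Except with probability $2ke^{-\Lambda}$, every coordinate of $g$ has square at most $2\Lambda$. The right side is then at most $12\eta nK\Lambda=0.1/T$.

The seeds have the same law in both versions. Multiplying over rounds, the density ratio of the entire paths is at most $e^{0.1}$ outside a set whose probability under the first version is at most $\delta'+2kTe^{-\Lambda}$. $\square$

### A.3 Proof of Theorem 3.1(b)

Put $D=2\lambda\rho qV+1$. Let
$$d_t=\lambda\rho\sum_{u<t}\operatorname{diag}\hat\Gamma_u$$
be the accumulated drift, which has nonnegative coordinates. The indicator $I_t=\mathbf 1\{\|d_{t+1}\|_1\le D\}$ is determined before $W_t$ is drawn. Define $Y_1=0$ and $Y_{t+1}=\min\{0,Y_t+I_tW_t\}$.

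As long as $\|d_t\|_1\le D$, induction gives $Y_t-d_t\le\theta_t\le0$. Hence
$$\Psi(\theta_t)\le\sum_j\min\{1,\theta_{t,j}^2\}\le2\|Y_t\|^2+2\|d_t\|_1.\tag{10}$$

Let $\nu_t=I_t(s^2\operatorname{tr}\hat\Gamma_t+n\tau^2)$, the conditional second moment of $\|I_tW_t\|$. Since $s^2=\lambda\rho/\Lambda^2$, we always have $\sum_t\nu_t\le\nu:=(D+1)/\Lambda^2$. Put
$$M_t=\|Y_t\|^2+\Lambda\Big(\nu-\sum_{u<t}\nu_u\Big).$$
Apply Lemma A.3 conditionally to the vector $Y_t$, extended by the extra coordinate $(\Lambda(\nu-\sum_{u\le t}\nu_u))^{1/2}$. Truncation does not increase the norm, so $\mathbb EM_{t+1}^{\Lambda/2}\le\mathbb EM_t^{\Lambda/2}$. Thus
$$\mathbb E\|Y_t\|^\Lambda\le\big((D+1)/\Lambda\big)^{\Lambda/2},$$
and Markov's inequality gives $\Pr[\|Y_t\|^2>D+1]\le\Lambda^{-\Lambda/2}\le e^{-\Lambda}$.

By (3) and a union bound, with probability at least $1-\delta/2$ we have $\|Y_t\|^2\le D+1$ and $\|\hat\Gamma_t-\Gamma_t\|_F\le\zeta$ in every round. On this event, if $\sum_{u<t}\mathrm{Var}_{\theta_u}(\phi_u)\le V$, then (1) gives
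$$\|d_t\|_1\le2\lambda\rho qV+Tn^{3/2}\zeta\le D.$$
By (10), $\Psi(\theta_t)\le4D+2=8\lambda\rho qV+6$. $\square$

### A.4 Proof of Theorem 3.2

**The predictor.** Set
$$\sigma=\frac1{16\sqrt\Lambda},\qquad n=\Big\lceil C_2\big(\Lambda^{10}m+\Lambda^5\sqrt{mT/\alpha}\big)\Big\rceil,\qquad q=\frac{16(m+\Lambda)}n,\qquad N=\Big\lceil\frac{2n}\varepsilon\Big\rceil.$$
Here $\lambda\rho=O(\Lambda^9)$ and $\alpha m\ge1$. For $C_2$ large, condition (4) holds and
$$\Lambda\le\alpha n,\qquad8\lambda\rho qT+6\le\alpha n.\tag{11}$$
We then take $C_1$ large enough that $\Lambda\ge C_0\log(2nKT/\delta)$.

The predictor selects $n$ of its $N$ records uniformly without replacement and runs Algorithm 1 on the selected dataset $S$. For $U\ne\emptyset$, let $h_U$ be the random hypothesis obtained by running $\mathscr A$ on $m$ uniform draws with replacement from $S_U$. Let $h_\emptyset$ be a constant hypothesis.

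On a query $x$, the predictor submits the statistic that returns the standard basis vector $\mathbf e_{h_U(x)}\in\mathbb R^K$. It outputs the index of the largest coordinate of the answer.

**Privacy.** Running a $(1,\delta)$-private mechanism on a uniform subsample of $n$ out of $N$ records is $(\log(1+(e-1)n/N),\ \delta n/N)$-private (Balle et al., 2018). We apply this to the interaction with a fixed analyst. By Theorem 3.1(a), the predictor is $(\varepsilon,\delta)$-private.

**Accuracy.** The selected dataset has law $P^n$. Let
$$L(U)=\mathbb E\,\mathrm{err}_P(h_U),\qquad\ell_j(U)=\Pr[h_U(x(z_j))\ne y(z_j)],$$
where both average only over the randomness of $h_U$.

**Lemma A.5.** With probability at least $1-2e^{-\Lambda}$ over $S\sim P^n$, every state with $\Psi(\theta)\le\alpha n$ satisfies $\mathbb E_{U\sim\mu_\theta}L(U)\le C_3\alpha$.

*Proof.* At such a state, Cauchy–Schwarz gives
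$$\mathbb E|U|\ge qn(1-\sqrt\alpha)\ge8(m+\Lambda).$$
A Chernoff bound then gives $\Pr[|U|\le m]\le e^{-\Lambda}$. Also $\Pr[|U|>n/2]\le2^nq^{n/2}\le e^{-\Lambda}$.

We first bound the error on records outside the bag, by a leave-one-out argument similar to one in Montasser (2026). Suppose $|U|>m$ and $j\in U$. The $m$ draws miss $j$ with probability at least $1/e$, and given this event they are uniform on $U-j$. Thus $\ell_j(U-j)\le e\,\ell_j(U)$. Applying Assumption 3.1 to the empirical distribution of $S_U$ gives, for every $U$,
$$\sum_{j\in U}\ell_j(U-j)\le e\sum_{j\in U}\big(\alpha+\ell^*(z_j)\big)+m\,\mathbf 1\{|U|\le m\}.$$
The event $j\in U$ is independent of $U-j$. Taking expectations under $\mu_\theta$,
$$\sum_jw_j\,\mathbb E\,\ell_j(U-j)\le eq\sum_j\big(\alpha+\ell^*(z_j)\big)+me^{-\Lambda}.$$
Since $\mathbb E_Pe^{\ell^*}\le e^{2\alpha}$, we have $\sum_j\ell^*(z_j)\le2\alpha n+\Lambda\le3\alpha n$ except with probability $e^{-\Lambda}$. At most $4\alpha n$ indices have $w_j<q/2$. Hence
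$$\mathbb E\sum_{j\notin U}\ell_j(U)\le\sum_j\mathbb E\,\ell_j(U-j)\le4\alpha n+8e\alpha n+ne^{-\Lambda}\le27\alpha n.\tag{12}$$

We pass to the population error by a PAC-Bayes argument over bags (cf. Laviolette and Marchand, 2007). Put
$$\Delta(U)=\tfrac12(n-|U|)L(U)-\sum_{j\notin U}\ell_j(U).$$
For fixed $U$ and given $S_U$, the terms of the sum are independent, lie in $[0,1]$ and have mean $L(U)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathbb E_Se^{\Delta(U)}\le1$. By Markov's inequality, $\mathbb E_{U\sim\mu_0}e^{\Delta(U)}\le e^\Lambda$ except with probability $e^{-\Lambda}$.

On that event, the variational formula for relative entropy gives, simultaneously for all the states in question,
$$\mathbb E_{\mu_\theta}\Delta(U)\le\Lambda+\mathrm{KL}(\mu_\theta\,\|\,\mu_0)\le\Lambda+\sum_j\frac{(q-w_j)^2}{q(1-q)}\le\Lambda+2q\Psi(\theta)\le2\alpha n.$$
Together with (12), this yields $\frac n4\big(\mathbb E_{\mu_\theta}L(U)-e^{-\Lambda}\big)\le29\alpha n$. Since $e^{-\Lambda}\le1/n\le\alpha$, the lemma follows. $\square$

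By Theorem 3.1(b) with $V=T$ and by (11), with probability at least $1-\delta/2$ every state of the run has $\Psi(\theta_t)\le\alpha n$.

Fix such a state and a test record with feature $x$ and label $y$. Suppose $\Pr[h_U(x)\ne y]<1/4$ for $U\sim\mu_{\theta_t}$. Then the predictor returns $y$ unless $\|\hat f-f\|>\zeta$ or some coordinate of the answer noise has magnitude at least $1/8$. These events have total probability at most $4Ke^{-\Lambda}\le\alpha$. By Markov's inequality and Lemma A.5,
$$\mathrm{err}_P(h_t)\le4\,\mathbb E_{\mu_{\theta_t}}L(U)+\alpha\le(4C_3+1)\alpha.$$
The total failure probability is at most $\delta/2+2e^{-\Lambda}\le\delta$.

**Queries drawn from $P$.** Replace $\sqrt{mT/\alpha}$ by $\sqrt{mT}$ in the definition of $n$. This affects only the second inequality in (11). Condition on a dataset that satisfies the conclusion of Lemma A.5.

If $y_t$ is the unseen label of the query $x_t$, then
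$$\mathrm{Var}_{\theta_t}(\phi_t)\le\mathbb E\|\mathbf e_{h_U(x_t)}-\mathbf e_{y_t}\|^2=2\Pr[h_U(x_t)\ne y_t].$$
So the variables $X_t=\mathrm{Var}_{\theta_t}(\phi_t)\,\mathbf 1\{\Psi(\theta_t)\le\alpha n\}$ lie in $[0,1]$ and have mean at most $2C_3\alpha$ given the past. It follows that $\mathbb E\exp(\sum_tX_t)\le\exp(4C_3\alpha T)$. Except with probability $e^{-\Lambda}$,
$$\sum_tX_t\le V:=4C_3\alpha T+\Lambda.$$
For $C_2$ large, $8\lambda\rho qV+6\le\alpha n$. On the event of Theorem 3.1(b) for this $V$, induction on $t$ gives $\Psi(\theta_t)\le\alpha n$ for all $t$. The rest of the proof is unchanged. $\square$

### A.5 Proof of Theorem 5.1

Put $d=\lfloor\alpha m\rfloor\ge\alpha m/2$ and $\pi=16\kappa\alpha\le1$. We use the labels $\{0,1\}$.

**The task.** For an integer $M$ and a matrix $p\in[0,1]^{d\times M}$, define $P_p$ as follows.

1. Draw a topic $b\in[d]$ and a column $k\in[M]$ uniformly, and toss a coin with success probability $\pi$.
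2. Draw a string $R\in\{0,1\}^M$ with independent bits $R_l\sim\mathrm{Ber}(p_{b,l})$.
3. If the coin succeeds and $p_{b,k}\in\{0,1\}$, output the record with feature $(b,k)$, label $p_{b,k}$ and side information $R$. Otherwise output a dummy record with feature $\star$ and label $0$.

The family $\mathcal P$ consists of all these distributions.

The learner answers $(b,k)$ with bit $k$ of the string of its first record from topic $b$, and answers $0$ when there is no such bit. On the support of $P_p$, it errs only on topics that it has not seen. If $Q$ is supported there and gives mass $Q_b$ to topic $b$, the expected error is at most
$$\sum_bQ_b(1-Q_b)^m\le d/m\le\alpha.$$
So Assumption 3.1 holds with $\ell^*=0$.

**The experiment.** Let $L=\log(8N)$ and $M=(N+T)^2$. Draw the entries of $p$ independently, from a prior adapted from Peter et al. (2024). An entry is $0$ or $1$ with probability $1/4$ each. Otherwise it is $1/(1+e^{-r})$ with $r$ uniform on $[-L,L]$.

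Draw $N$ records from $P_p$. Independently draw uniform queries $(b_t,k_t)\in[d]\times[M]$ for $t\le T$. Let $A_t$ be the answers, and put $p_t=p_{b_t,k_t}$. Since query $t$ is independent of $(p,h_t)$, the accuracy hypothesis gives
$$\pi\Pr\big[p_t\in\{0,1\},\ A_t\ne p_t\big]\le\kappa\alpha=\pi/16.$$

From now on, condition on the event that the $N+T$ sampled columns are distinct. This event has probability at least $1/2$, and it is independent of $p$, the topics and the coins. Thus
$$\Pr\big[p_t\in\{0,1\},\ A_t\ne p_t\big]\le1/8.\tag{13}$$

Let $I_t$ be the set of non-dummy records in topic $b_t$. For $i\in I_t$, let $R_{it}$ be bit $k_t$ of the string of record $i$. Because the columns are distinct, the sets $I_t$ do not depend on $p_1,\dots,p_T$, and the dataset depends on $p_t$ only through $(R_{it})_{i\in I_t}$. Define
$$Z_i=\sum_{t:\,i\in I_t}A_t(R_{it}-p_t),\qquad T_i=|\{t:i\in I_t\}|.$$

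**Accuracy makes the scores large.** Let $g_t(u)$ be the expectation of $A_t$ when $p_t$ is set to $u$. Differentiating the Bernoulli likelihood gives
$$u(1-u)\,g_t'(u)=\mathbb E\Big[A_t\sum_{i\in I_t}(R_{it}-u)\ \Big|\ p_t=u\Big].$$
Let $u_\pm=1/(1+e^{\mp L})$. Integrating over the prior and using $du/dr=u(1-u)$,
$$\mathbb E\Big[A_t\sum_{i\in I_t}(R_{it}-p_t)\Big]=\frac{g_t(u_+)-g_t(u_-)}{4L}.$$
By (13), $g_t(1)-g_t(0)\ge1/2$. Coupling the at most $N$ bits shows that $|g_t(u_+)-g_t(1)|$ and $|g_t(u_-)-g_t(0)|$ are both at most $Ne^{-L}=1/8$. Summing over $t$,
$$\sum_i\mathbb EZ_i\ge\frac T{16L}.\tag{14}$$

**Privacy makes the scores small.** Condition on $p$ and on all topics, columns and coins. Define $Z_i'$ in the same way as $Z_i$, but with the answers from a run in which record $i$ is replaced by the dummy record.

These answers are independent of the string of record $i$. Hence $Z_i'$ has mean zero and second moment at most $T_i/4$. Its positive and negative parts therefore have a common mean, which is at most $\sqrt{T_i}/4$.

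Both $|Z_i|$ and $|Z_i'|$ are at most $T_i$. Apply privacy for each fixed dataset, and integrate the tails of the positive and negative parts. This gives the conditional bound
$$\mathbb EZ_i\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt{T_i}}4+2\delta T_i\le\varepsilon\sqrt{T_i}+2\delta T.$$

Now $T_i=0$ unless the coin of record $i$ succeeds. In that case $T_i$ is at most the number of queries in its topic, which has law $\mathrm{Bin}(T,1/d)$. Thus
$$\mathbb E\sqrt{T_i}\le\pi\min\{T/d,\sqrt{T/d}\}.$$
Combining this with (14) and $2\delta NT\le T/(32L)$, we obtain
$$NL\ge\frac{\max\{d,\sqrt{dT}\}}{32\,\pi\,\varepsilon}\ge\frac{m+\sqrt{mT/\alpha}}{2048\,\kappa\,\varepsilon}.\qquad\square$$
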